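# A Short Proof of a Conditional Convergence Theorem for Triple Hierarchical Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liao, Pang, and Wen studied a hybrid steepest-descent algorithm for a triple hierarchical problem with equilibrium, inclusion, and minimization constraints in a Hilbert space. They proved strong convergence under conditions on the step sizes and an assumed decay rate for the residuals of the iterates. We give a short proof of all four assertions of their theorem, under weaker hypotheses and with no use of weak convergence. The assumed rate makes the algorithm a negligible perturbation of unconstrained steepest descent. The iterates therefore converge to the zero of the top-level operator, and continuity identifies this point as the solution. In particular, the assumed rate can hold only when that operator vanishes at the solution.

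## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For $D\subset H$ and $A:D\to H$, put
$$\mathrm{VI}(D,A)=\{x\in D:\langle Ax,y-x\rangle\ge0\ \ \forall y\in D\}.$$
We call $A$ *$\beta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ on $D$, and *$\eta$-inverse strongly monotone* ($\eta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on $D$. Here $\beta,\eta>0$.

Three kinds of constraints will occur. The first is the generalized mixed equilibrium problem of Peng and Yao [1]. For $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $A:H\to H$, its solution set $\mathrm{GMEP}(\Theta,\varphi,A)$ consists of the $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$
Call $(\Theta,\varphi)$ *admissible* if $\varphi$ is convex and lower semicontinuous and the following hold:

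- (A1) $\Theta(x,x)=0$ on $C$.
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$.
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$ for $x,y,z\in C$.
- (A4) Each $\Theta(x,\cdot)$ is convex and lower semicontinuous.
- (B) Either $C$ is bounded, or for all $x\in H$ and $r>0$ some $y_x\in C$ satisfies $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

For such a pair, the resolvent $T_r^{(\Theta,\varphi)}x$ is the point $u\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\forall y\in C. \tag{2}$$

The second constraint is an inclusion $0\in Bx+Rx$, where $B:C\to H$ and $R:C\to2^H$ is maximal monotone. Its solution set is written $I(B,R)$, and $J_{R,\lambda}=(I+\lambda R)^{-1}:H\to C$. The third is the minimization of a convex function $f$ over $C$, with solution set $\Gamma$.

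In 2001, Yamada [2] introduced the hybrid steepest-descent method for variational inequalities over fixed point sets; see also Xu and Kim [3]. In 2009, Iiduka [4] added a level to the hierarchy and studied the scheme
$$y_n=S(x_n-\rho_n\tilde A_1x_n),\qquad x_{n+1}=y_n-\mu\alpha_n\tilde A_2y_n,$$
with $S$ nonexpansive, under the proviso $\|x_n-y_n\|=o(\rho_n)$. Ceng, Ansari, and Yao [5] treated finitely many nonexpansive mappings. In 2014, Ceng, Liao, Pang, and Wen [6] considered the following problem.

**Problem I.** Let $K,M,N\ge1$. For $1\le i\le N$, $1\le j\le K$, and $1\le k\le M$, suppose that:

1. $f:C\to\mathbb R$ is convex and Fréchet differentiable, with $L$-Lipschitz gradient.
2. $S_i:H\to H$ is nonexpansive, $\tilde A_1:H\to H$ is $\alpha$-ism, and $\tilde A_2:H\to H$ is $\beta$-strongly monotone and $\kappa$-Lipschitz.
3. $(\Theta_j,\varphi_j)$ is admissible and $A_j:H\to H$ is $\zeta_j$-ism.
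4. $R_k:C\to2^H$ is maximal monotone and $B_k:C\to H$ is $\eta_k$-ism.
5. The common fixed point set $\Omega=\bigcap_i\mathrm{Fix}(S_i)$ satisfies $\mathrm{VI}(\Omega,\tilde A_1)\ne\emptyset$ and
$$\Omega\subset\bigcap_j\mathrm{GMEP}(\Theta_j,\varphi_j,A_j)\cap\bigcap_kI(B_k,R_k)\cap\Gamma.$$

Find $x^*\in\mathrm{VI}(\mathrm{VI}(\Omega,\tilde A_1),\tilde A_2)$.

This paper reproves the main result on this problem, [6, Theorem 18]. The original proof, displays (45)–(110) there, estimates the distance from $x_n$ to $x^*$ through weak cluster points, the demiclosedness principle, and Minty's lemma. We instead estimate the distance to the zero $q$ of $\tilde A_2$. Since the theorem assumes $\rho_n\le\alpha_n$, its proviso gives at once
$$\|x_{n+1}-q\|\le(1-\tau\alpha_n)\|x_n-q\|+o(\alpha_n)$$
for some $\tau>0$. Strong convergence thus comes first, and the limit is identified afterwards by continuity. We have not seen this observation in the literature.

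The remaining assertions are shortened by treating all equilibrium and inclusion steps with one inequality. The tools for this are standard, and we credit them where they appear.

## 2. Preliminaries

The four lemmas below are known in substance, and we prove them for completeness. The first contains the contraction estimate of [2].

**Lemma 1.**

(i) *If $B$ is $\eta$-ism and $0<t\le2\eta$, then $I-tB$ is nonexpansive.*

(ii) *Let $\tilde A_2$ be as in Problem I and $0<\mu<2\beta/\kappa^2$. There is $\tau\in(0,1]$ such that $I-a\mu\tilde A_2$ is $(1-\tau a)$-Lipschitz for all $a\in[0,1]$. Moreover, $\tilde A_2$ has exactly one zero $q$.*

*Proof.* Let $d=x-x'$. With $b=Bx-Bx'$ we have $\|d-tb\|^2\le\|d\|^2-t(2\eta-t)\|b\|^2$, which gives (i).

With $b=\tilde A_2x-\tilde A_2x'$ we have $\|d-\mu b\|^2\le(1-\mu(2\beta-\mu\kappa^2))\|d\|^2$. So $I-\mu\tilde A_2$ is a contraction, say with constant $1-\tau$, and Banach's principle provides $q$. Finally, $I-a\mu\tilde A_2=(1-a)I+a(I-\mu\tilde A_2)$. ∎

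Let $B$ be $\eta$-ism, and let $R$ be set-valued and monotone, so that $\langle\xi-\xi',u-u'\rangle\ge0$ whenever $\xi\in Ru$ and $\xi'\in Ru'$. We say that $u$ is a (forward–backward) *step of size $t$ from $x$ for $(R,B)$* if
$$\frac{x-u}{t}-Bx\in Ru .$$
If $-Bp\in Rp$, then $p$ is a step of every size from itself. Part (ii) below is the usual averagedness of such steps; see, for example, [7].

**Lemma 2.** *Let $u,u'$ be steps for $(R,B)$ from $x,x'$, of sizes $t,t'\in(0,2\eta)$. Then:*

(i) $\|u-u'\|\le\|x-x'\|+|1-t/t'|\,\|x'-u'\|$.

(ii) *If $t=t'$, then*
$$\|u-u'\|^2+\Big(1-\frac t{2\eta}\Big)\|(x-u)-(x'-u')\|^2\le\|x-x'\|^2.$$

*Proof.* Put $d=x-x'$, $e=u-u'$, $b=Bx-Bx'$, and $h=(1-t/t')(x'-u')$. The monotonicity inequality for $R$, multiplied by $t$, reads
$$\langle d-e+h-tb,\,e\rangle\ge0.$$
Hence $\|e\|\le\|d-tb\|+\|h\|\le\|d\|+\|h\|$, which is (i). If $t=t'$, then $h=0$ and
$$\begin{aligned}\|d\|^2-\|e\|^2-\|d-e\|^2&=2\langle d-e,e\rangle\ge2t\langle b,e\rangle\\&\ge2t\big(\eta\|b\|^2-\|b\|\|d-e\|\big)\ge-\frac t{2\eta}\|d-e\|^2 .\end{aligned}$$
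This is (ii). ∎

For $\lambda\in(0,2/L)$, put $s=(2-\lambda L)/4\in(0,1/2)$. Following Xu [8], define $U_\lambda:C\to H$ by
$$P_C(I-\lambda\nabla f)=sI+(1-s)U_\lambda. \tag{3}$$
As in [6, 8], the nonexpansivity of $U_\lambda$ rests on the Baillon–Haddad theorem [9]. We use it in this form ([10, Theorem 3.1]; see also [11, Theorem 2.5]): *if a convex function on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, then that gradient is $1/L$-ism.*

**Lemma 3.** *Let $f$ be as in Problem I. Then $U_\lambda$ is nonexpansive and fixes each point of $\Gamma$. If $s'$ corresponds to $\lambda'\in(0,2/L)$, then for $x\in C$,*
$$\|U_{\lambda'}x-U_\lambda x\|\le2|s'-s|\Big(\frac4L\|\nabla f(x)\|+\|x-U_\lambda x\|\Big). \tag{4}$$

*Proof.* First-order optimality gives $P_C(p-\lambda\nabla f(p))=p$ for $p\in\Gamma$, so $U_\lambda p=p$. By (3),
$$(1-s')(U_{\lambda'}x-U_\lambda x)+(s'-s)(x-U_\lambda x)=P_C(x-\lambda'\nabla f(x))-P_C(x-\lambda\nabla f(x)).$$
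The right side has norm at most $|\lambda'-\lambda|\|\nabla f(x)\|=\frac4L|s'-s|\|\nabla f(x)\|$. Since $1-s'>1/2$, (4) follows.

Let $u,u'$ be the images of $x,x'\in C$ under $P_C(I-\lambda\nabla f)$. As $C$ may have empty interior, we work in $D=\operatorname{conv}\{x,x',u,u'\}\subset C$. Put $V=\operatorname{span}(D-D)$ and $B=P_V\nabla f$. The Baillon–Haddad theorem in the affine hull of $D$ shows that $B$ is $1/L$-ism on the relative interior of $D$, hence on $D$ by continuity. By the variational characterization of $P_C$, the points $u,u'$ are steps of size $\lambda$ from $x,x'$ for $(N_D,B)$, where $N_D$ is the normal cone operator of $D$.

Put $d=x-x'$ and $z=U_\lambda x-U_\lambda x'$. Since $1-\lambda L/2=2s$, Lemma 2(ii) gives
$$\|sd+(1-s)z\|^2+2s(1-s)^2\|d-z\|^2\le\|d\|^2 .$$
The first term equals $s\|d\|^2+(1-s)\|z\|^2-s(1-s)\|d-z\|^2$. Thus $\|z\|^2+s(1-2s)\|d-z\|^2\le\|d\|^2$, and so $\|z\|\le\|d\|$. ∎

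**Lemma 4** (see [12]). *Let $a_n,\sigma_n\ge0$ and $\gamma_n\in(0,1]$, with $\sum\gamma_n=\infty$ and $\sum\sigma_n<\infty$. If $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)+\sigma_n$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $k$ so that $\sum_{n\ge k}\sigma_n\le\varepsilon$ and $a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)+\sigma_n$ for $n\ge k$. By induction,
$$a_n-\varepsilon\le a_k\prod_{i=k}^{n-1}(1-\gamma_i)+\sum_{i=k}^{n-1}\sigma_i\qquad(n\ge k).$$
The product tends to $0$, so $\limsup a_n\le2\varepsilon$. ∎

## 3. Main Results

Let $[n]$ denote the element of $\{1,\dots,N\}$ congruent to $n$ modulo $N$. For any sequence, write $\Delta z_n=z_{n+N}-z_n$.

**Theorem 5.** *In the setting of Problem I, take $\mu\in(0,2\beta/\kappa^2)$ and*
$$\alpha_n\in(0,1],\qquad\rho_n\in(0,2\alpha],\qquad\lambda_n\in(0,2/L),$$
$$r_{j,n}\in[c_j,d_j]\subset(0,2\zeta_j),\qquad\lambda_{k,n}\in[a_k,b_k]\subset(0,2\eta_k).$$
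*Put $s_n=(2-\lambda_nL)/4$ and $T_n=U_{\lambda_n}$. Starting from any $x_0\in H$, let*
$$\begin{aligned}
u_n&=T^{(\Theta_K,\varphi_K)}_{r_{K,n}}(I-r_{K,n}A_K)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\
v_n&=J_{R_M,\lambda_{M,n}}(I-\lambda_{M,n}B_M)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
y_n&=S_{[n+1]}(I-\rho_n\tilde A_1)T_nv_n,\\
x_{n+1}&=y_n-\mu\alpha_n\tilde A_2y_n .
\end{aligned}\tag{5}$$
*Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\rho_n\le\alpha_n$ for all $n$. Then:*

(a) *The sequence $\{x_n\}$ is bounded.*

(b) *We have $\|x_{n+N}-x_n\|\to0$ if each sequence $\{\theta_n\}$ among $\{\alpha_n\}$, $\{s_n\}$, $\{\rho_n\}$, $\{\lambda_{k,n}\}$, $\{r_{j,n}\}$ satisfies*
$$|\Delta\theta_n|=o(\alpha_{n+N})\quad\text{or}\quad\sum_n|\Delta\theta_n|<\infty. \tag{6}$$
*The alternative may depend on the sequence.*

(c) *If $\|x_n-y_n\|+\|T_nv_n-v_n\|\to0$, then $\|x_n-S_ix_n\|\to0$ for every $i$, and $\|x_n-S_{[n+N]}\cdots S_{[n+1]}x_n\|\to0$.*

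(d) *If $\|x_n-y_n\|=o(\rho_n)$ and $\|T_nv_n-v_n\|\to0$, then $\mathrm{VI}(\mathrm{VI}(\Omega,\tilde A_1),\tilde A_2)$ has exactly one element $x^*$, and $x_n\to x^*$ in norm. Moreover, $\tilde A_2x^*=0$.*

This contains [6, Theorem 18]. Conditions (ii)–(vi) there are (6), except that for $\{\rho_n\}$ they have $o(\rho_{n+N})$, which is stronger because $\rho_n\le\alpha_n$. Part (d) there assumes $\|x_n-y_n\|+\|T_nv_n-v_n\|=o(\rho_n)$. The further hypothesis of [6], that each cyclic product of the $S_i$ has fixed point set $\Omega$, is not needed.

*Proof.* We first put the $m=K+M$ resolvent steps of (5) in a common form. As in Aoyama, Kimura, and Takahashi [13], associate with the $j$th equilibrium problem the operator
$$G_ju=\{\xi\in H:\Theta_j(u,y)+\varphi_j(y)-\varphi_j(u)\ge\langle\xi,y-u\rangle\ \ \forall y\in C\},\qquad u\in C.$$
It is monotone: add the inequalities for $\xi\in G_ju$ at $y=u'$ and for $\xi'\in G_ju'$ at $y=u$, and use (A2). By (2), the point $T_r^{(\Theta_j,\varphi_j)}(I-rA_j)x$ is a step of size $r$ from $x$ for $(G_j,A_j)$. Likewise, $J_{R_k,\lambda}(I-\lambda B_k)x$ is a step of size $\lambda$ from $x$ for $(R_k,B_k)$. We use nothing about the resolvents beyond these defining relations.

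Thus (5) gives a chain $x_n=x_n^0,x_n^1,\dots,x_n^m=v_n$, in which $x_n^l$ is a step from $x_n^{l-1}$ for a pair depending only on $l$. Denote its size by $t_{l,n}$, and put $w_n=T_nv_n$.

Let $p$ be any point of the nonempty set $\Omega$. By (1) and assumption 5 of Problem I, $p$ is a step from itself for each of the $m$ pairs. Let $\delta>0$ be the least of the numbers $1-d_j/(2\zeta_j)$ and $1-b_k/(2\eta_k)$. Lemma 2(ii) gives
$$\|x_n^l-p\|^2+\delta\|x_n^l-x_n^{l-1}\|^2\le\|x_n^{l-1}-p\|^2. \tag{7}$$
We sum over $l$, as is usual for compositions of averaged mappings [7]. The Cauchy–Schwarz inequality and Lemma 3 then yield
$$\|w_n-p\|^2\le\|v_n-p\|^2\le\|x_n-p\|^2-\frac\delta m\|x_n-v_n\|^2. \tag{8}$$

Each assertion now takes one step. The first two follow the pattern of [3, 6].

*Step 1: proof of (a).* By Lemma 1(i), (8), and $\rho_n\le\alpha_n$,
$$\|y_n-p\|\le\|w_n-p\|+\rho_n\|\tilde A_1p\|\le\|x_n-p\|+\alpha_n\|\tilde A_1p\|. \tag{9}$$
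Put $c=\|\tilde A_1p\|+\mu\|\tilde A_2p\|$. By Lemma 1(ii),
$$\|x_{n+1}-p\|\le(1-\tau\alpha_n)\|y_n-p\|+\mu\alpha_n\|\tilde A_2p\|\le(1-\tau\alpha_n)\|x_n-p\|+c\alpha_n .$$
Hence $\|x_n-p\|\le\max\{\|x_0-p\|,c/\tau\}$ for all $n$. By (7)–(9), the sequences $x_n^l$, $w_n$, and $y_n$ are bounded. So are $\nabla f(v_n)$, $\tilde A_1w_n$, and $\tilde A_2y_n$, because these three operators are Lipschitz.

*Step 2: proof of (b).* Compare iterations $n+N$ and $n$. They use the same mapping $S_{[n+1]}$, and the sizes $t_{l,n}$ are bounded away from $0$. Lemmas 2(i), 3, 1(i), and 1(ii) give, in this order,
$$\begin{aligned}
\|\Delta v_n\|&\le\|\Delta x_n\|+O\Big(\sum_{l=1}^m|\Delta t_{l,n}|\Big),\\
\|\Delta w_n\|&\le\|\Delta v_n\|+O(|\Delta s_n|),\\
\|\Delta y_n\|&\le\|\Delta w_n\|+|\Delta\rho_n|\,\|\tilde A_1w_n\|,\\
\|\Delta x_{n+1}\|&\le(1-\tau\alpha_{n+N})\|\Delta y_n\|+\mu|\Delta\alpha_n|\,\|\tilde A_2y_n\|.
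\end{aligned}$$
By (6), the error from each parameter is $o(\alpha_{n+N})$ or summable. Lemma 4 with $\gamma_n=\tau\alpha_{n+N}$ gives $\|\Delta x_n\|\to0$.

*Step 3: proof of (c).* Expand $\|y_n-p\|^2\le\|w_n-p-\rho_n\tilde A_1w_n\|^2$ and insert (8). By boundedness, for each $p\in\Omega$ there is a constant $\Lambda_p$ such that
$$\begin{aligned}\frac\delta m\|x_n-v_n\|^2+2\rho_n\langle\tilde A_1w_n,w_n-p\rangle&\le\|x_n-p\|^2-\|y_n-p\|^2+\rho_n^2\|\tilde A_1w_n\|^2\\&\le\Lambda_p\big(\|x_n-y_n\|+\rho_n^2\big).\end{aligned}\tag{10}$$
Assume the hypothesis of (c). Since $\rho_n\to0$, (10) gives $x_n-v_n\to0$, and hence $x_n-w_n\to0$. It follows that
$$\begin{aligned}\|x_n-S_{[n+1]}x_n\|&\le\|x_n-y_n\|+\|w_n-x_n\|+\rho_n\|\tilde A_1w_n\|\to0,\\ \|x_{n+1}-x_n\|&\le\|x_n-y_n\|+\mu\alpha_n\|\tilde A_2y_n\|\to0 .\end{aligned}$$
Fix $i$. For each $n$, choose $n'\in\{n,\dots,n+N-1\}$ with $[n'+1]=i$. Then
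$$\|x_n-S_ix_n\|\le2\|x_n-x_{n'}\|+\|x_{n'}-S_{[n'+1]}x_{n'}\|\to0 .$$
Finally, $\|x-Sz\|\le\|x-Sx\|+\|x-z\|$ for nonexpansive $S$. Applying this repeatedly gives
$$\|x_n-S_{[n+N]}\cdots S_{[n+1]}x_n\|\le\sum_{i=1}^N\|x_n-S_ix_n\|\to0 .$$

*Step 4: proof of (d).* The zero $q$ of $\tilde A_2$ is fixed by $I-\mu\alpha_n\tilde A_2$. So Lemma 1(ii) gives
$$\|x_{n+1}-q\|\le(1-\tau\alpha_n)\|y_n-q\|\le(1-\tau\alpha_n)\|x_n-q\|+\|x_n-y_n\| .$$
The last term is $o(\rho_n)$, hence $o(\alpha_n)$. By Lemma 4, $x_n\to q$ in norm.

The hypothesis of (c) holds, so Step 3 shows that $q\in\Omega$ and $w_n\to q$. Drop the first term of (10) and divide by $2\rho_n$, as in [6, (103)]. In the limit,
$$\langle\tilde A_1q,q-p\rangle\le0\quad\forall p\in\Omega .$$
Thus $q\in\mathrm{VI}(\Omega,\tilde A_1)$. Since $\tilde A_2q=0$, the point $q$ solves Problem I. Any solution $x^*$ satisfies
$$\beta\|x^*-q\|^2\le\langle\tilde A_2x^*,x^*-q\rangle\le0,$$
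so $x^*=q$. ∎

The last assertion of (d) limits the scope of the residual condition, both here and in [6].

**Corollary 6.** *Suppose that Problem I has a solution $x^*$ with $\tilde A_2x^*\neq0$. Then the condition $\|x_n-y_n\|+\|T_nv_n-v_n\|=o(\rho_n)$ fails for every starting point and every choice of parameters allowed in Theorem 5.*

**Example 7.** The residual condition can hold, and it cannot be deleted from (d). Let $H=C=\mathbb R$, $K=M=N=1$, and $S_1=I$, and let $f,\Theta_1,\varphi_1,A_1,R_1,B_1$ all be zero. For $b\in\mathbb R$, take
$$\tilde A_1x=x,\qquad\tilde A_2x=x-b,\qquad\mu=1,\qquad\rho_n=\alpha_n=\frac1{n+2},$$
and keep the other parameters constant. Then (6) holds, $T_nv_n=v_n=x_n$, and the solution of Problem I is $x^*=0$. The iteration reads
$$(n+2)^2x_{n+1}=(n+1)^2x_n+b(n+2).$$
Hence $x_n\to b/2$ and $|x_n-y_n|/\rho_n=|x_n|\to|b|/2$. For $b=0$ the residual condition holds. For $b\ne0$ it fails, and the limit is not $x^*$.
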